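\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\NewTerm}[1]{\textbf{\textit{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\mle}{\hat{\theta}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{The Sharp Sample Size for Calculating Normalized Maximum Likelihood of Regular Analytic Models by the Coarea Formula}
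\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normalizer of the normalized maximum likelihood (NML) distribution is commonly calculated by integrating a density of the maximum likelihood estimator (MLE) over the parameter space. Suzuki, Fukuzawa, and Yamanishi justified this with the coarea formula, assuming that the MLE is Lipschitz and that its Jacobian is almost everywhere positive. We determine how far these assumptions can be removed for regular analytic models, meaning i.i.d.\ models with $K$ parameters in an open set, a positive real-analytic density on a connected open set, and a nondegenerate score. With $N\ge 2K-1$ observations, the formula is correct for every such model and every measurable MLE. For every $N\le 2K-2$, we construct an identifiable regular analytic model in which the formula underestimates the normalizer by an arbitrarily large factor. In this model the MLE lies on a sphere of dimension $\lceil N/2\rceil$ with probability arbitrarily close to one, and no smaller dimension is possible. The method gives two more sharp thresholds for the same class. The observed information is almost surely nonsingular from $N=2K$ onward, and an identifiable model almost surely has at most one likelihood maximizer from $N=2K+1$ onward.
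\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} minimum description length principle compares probabilistic models by how briefly they encode the data \cite{Grunwald}. Its standard code is the \NewTerm{normalized maximum likelihood (NML)} code, which minimizes the worst-case regret \cite{Shtarkov}. For densities $\{p_\theta\}_{\theta\in\Theta}$ with $\Theta\subset\R^K$, this code gives a sample $\bx=(x_1,\dots,x_N)$ the length
\begin{equation}
-\log p_{\mle(\bx)}(\bx)+\log\Comp,
\qquad
\Comp\coloneqq\int p_{\mle(\bx)}(\bx)\dd\bx ,
\end{equation}
where $\mle$ is a maximum likelihood estimator (MLE). The normalizer $\Comp$ is called the \NewTerm{model complexity (MC)}.

The dimension of this integral grows with $N$, so one would like to replace it by an integral over $\Theta$. Write $g(\cdot\,;\theta)$ for the density of $\mle$ under $p_\theta$. The formula
\begin{equation}
\label{eqn:Formula}
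\Comp=\int_\Theta g(\theta;\theta)\dd\theta
\end{equation}
has its origin in \cite{BRY} \cite{Rissanen2007} and has been applied to continuous models in, e.g., \cite{Rissanen2000} \cite{Hirai}. Suzuki, Fukuzawa, and Yamanishi \cite{SFY} proved it, with $g$ defined through the coarea formula, for Lipschitz estimators whose Jacobian $J\mle$ is positive almost everywhere. Lau and Choi \cite{LauChoi} adapted the argument to the generalized Jacobians of nonsmooth analysis, again under Lipschitz and rank assumptions.

These are assumptions on the solution of an optimization problem, and they are hard to verify when the MLE has no closed form. One would prefer assumptions on the model. This leads to our question: ``\textbf{For a regular model, how many observations guarantee \eqref{eqn:Formula} with no assumption on the MLE?}'' We consider real-analytic i.i.d.\ models with a nondegenerate score (Definition \ref{def:Model}), since for merely $C^\infty$ models no sample size suffices (Example \ref{exm:Smooth}). For scalar observations the MLE maps $\R^N$ to $\R^K$, which suggests the answer $N\ge K$.

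We show that the answer is $\boldsymbol{N\ge 2K-1}$. The key idea of the lower bound is a class of densities for which the likelihood is maximized by pairing the smallest observation with the largest, the second smallest with the second largest, and so on. Each pair imposes only one equation on the parameter. The remaining parameters can be held at a fixed value by the normalizing constant, although the Fisher information is positive definite.

Related properties of the MLE have been studied in statistics. Hillier and Armstrong \cite{HillierArmstrong} derived its exact density under regularity conditions that include uniqueness. Cox \cite{Cox} gave a criterion for almost sure uniqueness based on derivatives with respect to the data, and verified it for $J$-component Gaussian location mixtures when $N\ge J^2$. Polyanskiy and Sellke \cite{PolyanskiySellke} proved, among other results, that the $J$-atomic part of the law of the nonparametric MLE of such mixtures is absolutely continuous when $N>(2J+2)^2$. Our positive results use Cox's idea of differentiating in the data, together with the dimension count by which Sontag \cite{Sontag} showed that $2K+1$ generic experiments identify $K$ parameters of an analytic system. We are not aware of earlier sharp thresholds for these properties of the MLE over a general class of models.

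Our contributions, all for regular analytic models, are as follows.
\begin{itemize}
\item For every $N\le 2K-2$, we construct an identifiable model whose MLE lies on a $\lceil N/2\rceil$-dimensional sphere with probability close to one. Formula \eqref{eqn:Formula} then underestimates the code length by an arbitrarily large amount (Theorem \ref{thm:Lower}).
\item For $N\ge 2K-1$, we prove \eqref{eqn:Formula} for every measurable MLE. For every $N$, we prove that the MLE gives no mass to sets of dimension below $\min\{K,\lceil N/2\rceil\}$ (Theorem \ref{thm:Upper}). Thus the construction is optimal in both sample size and dimension.
\item We show that $2K$ is the sharp worst-case sample size for almost sure nonsingularity of the observed information, and that $2K+1$ is the one for almost sure uniqueness of the MLE in identifiable models (Theorems \ref{thm:Upper} and \ref{thm:Others}).
\end{itemize}

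Section \ref{sec:Definition} fixes the setting. Section \ref{sec:Limitation} identifies what the coarea argument loses without the assumptions of \cite{SFY}. Section \ref{sec:Idea} introduces the pairing and gives a two-parameter counterexample. Section \ref{sec:Main} states and proves the main results. Two lemmas are proved in the appendices.

\section{Notation and Definitions}
\label{sec:Definition}
\subsection{Notation}
The terms ``null'' and ``almost every'' refer to Lebesgue measure, and $\Haus^s$ is the $s$-dimensional Hausdorff measure. ``Analytic'' means real-analytic. We write $\gamma$ for the standard normal density and $S^K$ for the unit sphere of $\R^{K+1}$. An observation lies in $\X\subset\R^d$, a sample lies in $\X^N$, and $D\coloneqq Nd$.

\subsection{Probabilistic model}
\begin{definition}[regular analytic model]
\label{def:Model}
Let $\X\subset\R^d$ be open and connected, and let $\Theta\subset\R^K$ be open. A family $\{p_\theta\}_{\theta\in\Theta}$ of positive probability densities on $\X$ is a \NewTerm{regular analytic model} if
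\begin{enumerate}
\item $\ell(x,\theta)\coloneqq\log p_\theta(x)$ is analytic on $\X\times\Theta$, and
\item for every $\theta\in\Theta$ and every nonzero $e\in\R^K$, the function $x\mapsto e^\top\nabla_\theta\ell(x,\theta)$ is not constant.
\end{enumerate}
It is \NewTerm{identifiable} if $\theta\mapsto p_\theta$ is injective.
\end{definition}
\begin{remark}
When the score $\nabla_\theta\ell$ has mean zero and finite second moments, condition 2) says exactly that the Fisher information is positive definite.
\end{remark}
We put $p_\theta(\bx)\coloneqq\prod_{n}p_\theta(x_n)$ and $L(\bx,\theta)\coloneqq\log p_\theta(\bx)$, and write $\mu_\theta$ for the law of the sample. A \NewTerm{maximizer} for $\bx$ is a global maximum point of $L(\bx,\cdot)$. A \NewTerm{stationary point} is a zero of $\nabla_\theta L(\bx,\cdot)$. Since $\Theta$ is open, maximizers are stationary. The \NewTerm{observed information} is $-\nabla_\theta^2L$.

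\subsection{Model complexity and luckiness}
\begin{definition}[MLE and MC]
An \NewTerm{MLE} is a Borel map $\mle\colon E\to\Theta$ on a Borel set $E\subset\X^N$ such that $\mle(\bx)$ is a maximizer for each $\bx\in E$. For a Borel \NewTerm{luckiness function} $v\colon\Theta\to[0,\infty)$, we define
\begin{equation}
\Comp_v\coloneqq\int_E p_{\mle(\bx)}(\bx)\,v(\mle(\bx))\dd\bx\in[0,\infty].
\end{equation}
When $E=\X^N$ and $v\equiv1$, this is the MC $\Comp$.
\end{definition}
Allowing $E\ne\X^N$ makes the positive results apply when some samples have no maximizer. In all our counterexamples to \eqref{eqn:Formula}, every sample has one.

\section{Limitation of the Coarea Derivation}
\label{sec:Limitation}
We first define the right-hand side of \eqref{eqn:Formula} for an arbitrary MLE. Extend $\mle$ by zero outside $E$. Recall that a map is approximately differentiable at a point if it is differentiable there along a set of density one. Let $E_+$ be the set of points of $E$ at which $\mle$ is approximately differentiable and
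$J\mle\coloneqq\det(\nabla\mle\,\nabla\mle^\top)^{1/2}$ is positive. Define
\begin{equation}
\label{eqn:G}
g(\theta';\theta)\coloneqq\int_{E_+\cap\mle^{-1}(\{\theta'\})}\frac{p_\theta(\bx)}{J\mle(\bx)}\dd\Haus^{D-K}(\bx).
\end{equation}
If $D<K$, then $E_+$ is empty and we set $g=0$. For a Lipschitz MLE on $\X^N$, \eqref{eqn:G} is the expression used in \cite{SFY}.

\begin{proposition}
\label{prp:Coarea}
For every MLE, every Borel set $A\subset\Theta$, and every luckiness function $v$,
\begin{align}
\int_A g(\theta';\theta)\dd\theta'&=\mu_\theta\bigl(E_+\cap\mle^{-1}(A)\bigr),\label{eqn:CoareaLaw}\\
\int_\Theta g(\theta;\theta)v(\theta)\dd\theta&=\int_{E_+}p_{\mle(\bx)}(\bx)\,v(\mle(\bx))\dd\bx .\label{eqn:CoareaMC}
\end{align}
\end{proposition}
\begin{proof}
Assume $D\ge K$. The set on which a measurable map is approximately differentiable is a countable disjoint union of measurable pieces on which the map is Lipschitz \cite[3.1.8]{Federer}. Extend each restriction to a Lipschitz map $T\colon\R^D\to\R^K$. Then $JT=J\mle$ almost everywhere on the piece. The coarea formula \cite[3.2.11--12]{Federer} states that
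$\int h\,JT\dd\bx=\int\!\int_{T^{-1}(\{\theta'\})}h\dd\Haus^{D-K}\dd\theta'$ for measurable $h\ge0$. Apply it with $h=1_A(\mle)p_\theta/J\mle$ and with $h=p_{\mle}\,v(\mle)/J\mle$, each restricted to the part of the piece in $E_+$, and sum over the pieces.
\end{proof}

Thus the Lipschitz assumption is inessential, but the formula misses whatever mass lies on $E\setminus E_+$. By \eqref{eqn:CoareaLaw}, this includes almost every sample that $\mle$ sends into a given null set. Infinite differentiability of the model does not prevent this.

\begin{example}[$C^\infty$ models have no threshold]
\label{exm:Smooth}
Let $T\not\equiv0$ be a bounded odd $C^\infty$ function that vanishes on $[-1,1]$, and let $p_\theta(x)\propto\gamma(x)e^{\theta T(x)}$ for $\theta\in\R$. Choose $T$ so that it does not attain its supremum. Then every sample has a unique maximizer, and the Fisher information is positive. For every $N$, however, $\mle=0$ on $[-1,1]^N$, so the formula misses this cube.
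\end{example}

Analyticity excludes such flat pieces. A counterexample in a regular analytic model therefore needs an exact cancellation between different observations, which we construct next.

\section{Key Idea: Pairing the Order Statistics}
\label{sec:Idea}
In this section $\X=\R$. Fix $q\in\{1,3\}$ and put $W(u)\coloneqq u^{q+1}/(q+1)$. The value $q=3$ is used only for Theorem \ref{thm:Others}.

\subsection{Potentials that pair two observations}
\begin{definition}[profile and potential]
A \NewTerm{profile} is an even analytic function $f\colon\R\to\R$ with $\sup|f'|<1$. Let $U_f$ be the inverse of the increasing bijection $u\mapsto u+f(u)$. The \NewTerm{potential} of $f$ is
\begin{equation}
V_f(x)\coloneqq\int_{f(0)}^x U_f(y)^q\dd y .
\end{equation}
\end{definition}
We have $V_f\ge0$, and $V_f''>0$ except possibly at $f(0)$. For a constant $t$, we have $V_{f+t}(x)=V_f(x-t)$. The substitution $y=s+f(s)$ gives
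\begin{equation}
\label{eqn:Parametric}
V_f(u+f(u))=W(u)+G_f(u),\qquad G_f(u)\coloneqq\int_0^u s^qf'(s)\dd s ,
\end{equation}
and $G_f$ is odd. The next lemma is a Fenchel--Young type inequality together with its equality case.

\begin{lemma}[pairing]
\label{lem:Pairing}
For every profile $f$ and all $u,w\in\R$,
\begin{equation}
V_f(w+u)+V_f(w-u)=2W(u)+k_f(u,w)\,(w-f(u))^2 ,
\end{equation}
where $k_f(u,w)>0$ for $w\ne f(u)$, and $k_f(u,f(u))=qu^{q-1}/(1-f'(u)^2)$ with $0^0=1$. If $f$ depends smoothly on a parameter, so does $k_f$.
\end{lemma}
\begin{proof}
Regard the left-hand side as a function of $w$. At $w=f(u)$ we have $w\pm u=\pm u+f(\pm u)$. By \eqref{eqn:Parametric}, the value there is $2W(u)$. The derivative there is $u^q+(-u)^q=0$. Taylor's formula gives the identity with
\[
k_f(u,w)=\int_0^1(1-s)\bigl[V_f''(w_s+u)+V_f''(w_s-u)\bigr]\dd s,\qquad w_s=f(u)+s(w-f(u)).
\]
The remaining claims follow from $V_f''(u+f(u))=qu^{q-1}/(1+f'(u))$.
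\end{proof}

The point is that the lower bound $2W(u)$ does not depend on $f$. Nevertheless, the potential retains all information about $f$.

\begin{lemma}[regularity]
\label{lem:Regular}
Let $f_\theta$ be profiles, jointly analytic in $(u,\theta)$. Suppose that $\theta\mapsto f_\theta$ is injective and that $e^\top\nabla_\theta f_\theta\not\equiv0$ for all $\theta$ and $e\ne0$. If
$p_\theta(x)=\exp\{h(x)-\varepsilon V_{f_\theta}(x)-c(\theta)\}$
are probability densities, with $h,c$ analytic and $\varepsilon>0$, then they form an identifiable regular analytic model.
\end{lemma}
\begin{proof}
By the analytic implicit function theorem, $U=U_{f_\theta}(x)$ is jointly analytic, and hence so is $\ell$. Since $\partial_x\ell=h'-\varepsilon U^q$, the density determines $U_{f_\theta}$, hence $f_\theta$, hence $\theta$. Differentiating $U+f_\theta(U)=x$ in $\theta$ gives
\[
\partial_x\bigl(e^\top\nabla_\theta\ell\bigr)=\varepsilon qU^{q-1}\,\frac{(e^\top\nabla_\theta f_\theta)(U)}{1+f_\theta'(U)},
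\]
which does not vanish identically.
\end{proof}

\begin{remark}
\label{rem:Fisher}
Differentiating \eqref{eqn:Parametric} gives $\nabla_\theta V_{f_\theta}(x)=-\int_0^{U}qs^{q-1}\nabla_\theta f_\theta(s)\dd s$. In all our uses of Lemma \ref{lem:Regular}, $\nabla_\theta f_\theta$ is bounded and $p_\theta$ has a Gaussian majorant, locally uniformly in $\theta$. The score then grows polynomially and has mean zero, so the Fisher information is finite and positive definite.
\end{remark}

\subsection{A two-parameter counterexample}
Samples of size two are known to be exceptional for likelihood characterizations of location families \cite{DLS}. The next example shows that they are also exceptional for \eqref{eqn:Formula}.

\begin{example}[$K=N=2$: the formula returns zero]
\label{exm:Two}
Let $q=1$ and $f(u)=r(\cos u+b\cos2u)$, where $0\le r\le1/4$ and $|b|\le1$. We have $f'=G_f'/u$ and $G_f(u)=O(u^3)$ at zero. We use \eqref{eqn:Parametric}, integrate the term $(1-e^{-G_f})'\,e^{-u^2/2}/u$ by parts, and use that $G_f$ is odd. This gives
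\[
\int e^{-V_f}\dd x=\int e^{-u^2/2-G_f}\Bigl(1+\frac{G_f'}{u}\Bigr)\dd u=\sqrt{2\pi}-\Delta(r,b),
\qquad
\Delta(r,b)\coloneqq\int e^{-u^2/2}\,\frac{\cosh G_f(u)-1}{u^2}\dd u .
\]
The function $\Delta$ is analytic. Since $G_f$ is proportional to $r$, we have $\Delta(0,b)=0$ and $\partial_r\Delta>0$ for $r>0$. Fix $\kappa>0$ with $2\kappa<\min_{|b|\le1}\Delta(1/4,b)$. The equation $\Delta(r,b)=\kappa(2-b^2)$ then has an analytic solution $r(b)\in(0,1/4)$. For $(a,b)\in\Theta=\R\times(-1,1)$, put
\[
f_{a,b}(u)=a+r(b)(\cos u+b\cos2u),\qquad
p_{a,b}(x)=\frac{\exp\{-V_{f_{a,b}}(x)\}}{Z_0+\kappa b^2},\qquad Z_0=\sqrt{2\pi}-2\kappa .
\]
The functions $1,\cos u,\cos2u$ are linearly independent, and $(a,b)\mapsto(a,r(b),b\,r(b))$ is an injective immersion. By Lemma \ref{lem:Regular}, this is an identifiable regular analytic model.

Write a sample as $(w+u,w-u)$. By Lemma \ref{lem:Pairing}, its likelihood is at most $e^{-u^2}/(Z_0+\kappa b^2)^2$, with equality exactly when $w=f_{a,b}(u)$. Hence every sample has the unique maximizer
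\begin{equation}
\hat a=\frac{x_1+x_2}{2}-r(0)\cos\frac{x_1-x_2}{2},\qquad \hat b=0 .
\end{equation}
This MLE is analytic and globally Lipschitz, but $J\mle\equiv0$. If $v$ is the indicator of $a_{\min}\le a\le a_{\max}$, then
\[
\Comp_v=\frac{2\sqrt{\pi}}{Z_0^2}\,(a_{\max}-a_{\min}),\qquad\text{whereas}\qquad\int_\Theta g(\theta;\theta)v(\theta)\dd\theta=0 .
\]
\end{example}

\subsection{Likelihood maximization as interpolation}
Now let $N$ be arbitrary and $m\coloneqq\lceil N/2\rceil$. For a sample with order statistics $x_{(1)}<\dots<x_{(N)}$, define
\begin{equation}
u_i\coloneqq\frac{x_{(N-m+i)}-x_{(m+1-i)}}2,\qquad
w_i\coloneqq\frac{x_{(N-m+i)}+x_{(m+1-i)}}2\qquad(i=1,\dots,m).
\end{equation}
If $N$ is odd, the median is paired with itself and $u_1=0$. The other variables are linear coordinates on the set of samples with a given ordering. Put $\omega_1=1/2$ if $N$ is odd, and $\omega_i=1$ in all other cases. Lemma \ref{lem:Pairing} gives
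\begin{equation}
\label{eqn:Sum}
\sum_{n=1}^NV_f(x_n)=\sum_{i=1}^m2\omega_iW(u_i)+\sum_{i=1}^m\omega_i\,k_f(u_i,w_i)\,(w_i-f(u_i))^2 .
\end{equation}
The last sum vanishes exactly when $f$ \NewTerm{interpolates} the sample, that is, when $f(u_i)=w_i$ for all $i$. These are only $m$ equations. The next lemma solves them with $m$ parameters in a way that survives small perturbations. Let $\F$ be the space of functions $P(u)e^{-u^2/2}$ with $P$ an even polynomial, and let $\mathbb{B}$ be the closed unit ball of $\R^m$.

\begin{lemma}[stable interpolation]
\label{lem:Interpolation}
Let $Q\subset\R^N$ be a compact set of samples with distinct entries. There exist $\tau\in(0,1)$ and a polynomial map $a\mapsto\varphi_a$ from $\R^m$ into a finite-dimensional subspace $\F_0\subset\F$ such that
\begin{enumerate}
\item $\sup_{a\in\mathbb{B},\,u\in\R}|\varphi_a'(u)|<1$;
\item for every sample in $Q$ and every continuous $\beta\colon\mathbb{B}\to[-\tau,\tau]^m$, some $a$ with $|a|<1$ satisfies $\varphi_a(u_i)+\beta_i(a)=w_i$ for all $i$.
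\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:Interpolation}.

\begin{remark}
The construction was suggested by algebraic curves. On a curve of genus $K$, the map that sums $K$ independent holomorphic integrals over $N$ points is everywhere a submersion only from $N=2K-1$ onward. On a hyperelliptic curve, its rank drops at points paired by the involution \cite{ACGH}. The score plays the role of these integrals. We use no result from that theory.
\end{remark}

\section{Main Results}
\label{sec:Main}
We first show that $2K-2$ observations are not enough.

\begin{theorem}[failure of the formula for $N\le2K-2$]
\label{thm:Lower}
Let $d\ge1$, $1\le N\le2K-2$, and $0<\eta<1$. There is an identifiable regular analytic model with $\X=\R^d$ and $\Theta=\R^K$ that has the following properties.
\begin{enumerate}
\item The Fisher information is finite and positive definite, and an MLE defined on all of $\X^N$ exists.
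\item There are a sphere $M\subset\Theta$ of dimension $\lceil N/2\rceil<K$ and a set $Q\subset\X^N$, with $\mu_\theta(Q)\ge1-\eta$ for all $\theta$, such that all maximizers of all samples in $Q$ lie in $M$. For almost every sample in $Q$, the observed information is positive definite at every maximizer.
\item For every MLE defined on $\X^N$,
\begin{equation}
1\le\Comp\le1+\eta,\qquad\text{but}\qquad\int_\Theta g(\theta;\theta)\dd\theta\le\eta .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The code length calculated by \eqref{eqn:Formula} is too short by at least $\log(1/\eta)$. No other choice of integrand repairs the formula for all luckiness functions. Indeed, for $v=1_M$ we have $\Comp_v\ge1-\eta$, while any Lebesgue integral over $\Theta$ weighted by $v$ vanishes. Unlike in Example \ref{exm:Two}, the maximizer here is not unique, but the conclusion holds for every way of selecting it.
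\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:Lower}]
It suffices to treat $d=1$, since appending independent standard normal coordinates to each observation changes neither the maximizers nor the MC. Steps 1--4 will be reused. In them we assume only that $m=\lceil N/2\rceil\le K$, that $q\in\{1,3\}$, and that $R$ is a nonnegative polynomial in $z=(z_0,\dots,z_K)\in S^K$ with equal values at the two poles $z_0=\pm1$.

\emph{Step 1: typical samples.}
Choose $\delta\in(0,1)$ with $(1-\delta)^{-N}-(1-\delta)\le\eta$. Choose a compact set $Q$ of samples with distinct entries whose standard normal probability is at least $1-\delta$. Take $\tau$, $\varphi_a$, and $\F_0$ from Lemma \ref{lem:Interpolation}.

\emph{Step 2: a compact family of profiles.}
Choose $\zeta_1,\dots,\zeta_{2K}\in\F$ linearly independent modulo $\F_0$, and put
\[
f^\circ_z\coloneqq\varphi_{(z_1,\dots,z_m)}+\sum_{k=1}^Kz_k(\zeta_k+z_0\zeta_{K+k})\qquad(z\in S^K).
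\]
We scale the $\zeta_k$ so that the sum is bounded by $\tau/2$ and each $f_z^\circ$ is a profile.

The coefficient map $z\mapsto(z_k,z_0z_k)_{k=1}^K$ is Whitney's immersion of the sphere \cite{Whitney}. It identifies only the two poles, because $z_0$ can be recovered whenever some $z_k$ with $k\ge1$ is nonzero. Its differential is injective. Indeed, a tangent vector $\dot z$ in the kernel has $\dot z_k=0$ and $\dot z_0z_k=0$ for all $k\ge1$, and at a pole $\dot z_0=0$ by tangency. Hence $z\mapsto f_z^\circ$ is an immersion that identifies exactly the two poles.

\emph{Step 3: normalization by a small shift.}
Dividing by a $z$-dependent normalizing constant would alter the maximizers, so we normalize by a shift instead. For $\lambda,\varepsilon>0$ to be chosen, let
\[
\rho(x)\coloneqq(1-\delta)\gamma(x)+\delta\gamma(x-\lambda),\qquad c\coloneqq\int\rho\,e^{-\varepsilon W}\dd x,
\]
\[
H(t,z)\coloneqq\frac1\varepsilon\int\rho(x)\Bigl(e^{-\varepsilon[V_{f_z^\circ}(x-t)+R(z)]}-e^{-\varepsilon W(x)}\Bigr)\dd x .
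\]
By \eqref{eqn:Parametric}, the value of $V_f-W$ at $u+f(u)$ is $G_f(u)+W(u)-W(u+f(u))$. The functions $f_z^\circ$ and their derivatives decay rapidly, uniformly in $z$. So there is $C>0$, independent of $\lambda$ and $\varepsilon$, that bounds $|f_z^\circ|$, $|V_{f_z^\circ}-W|$, and $R$. Since $s\mapsto e^{-s}$ is $1$-Lipschitz on $[0,\infty)$, we get $|H(0,z)|\le2C$. Moreover,
\[
\partial_tH(t,z)=\int\rho(x)\,U_{f_z^\circ}(x-t)^q\,e^{-\varepsilon[V_{f_z^\circ}(x-t)+R(z)]}\dd x .
\]
For fixed $\lambda$, removing the exponential factor changes this integral by $O(\varepsilon)$, uniformly for $|t|\le1$ and $z\in S^K$, because $U_{f_z^\circ}$ and $V_{f_z^\circ}$ have uniform polynomial bounds. As $q$ is odd, the resulting integral is at least $\int\rho(x)(x-1-C)^q\dd x$, which tends to infinity with $\lambda$.

We can therefore choose first $\lambda$ large and then $\varepsilon$ small so that $\partial_tH>4C/\tau$ on $[-1,1]\times S^K$ and $c\ge1-\delta$. Then $H(\cdot,z)$ has a unique zero $t(z)$ in $[-1,1]$, and $|t(z)|<\tau/2$. By uniqueness, $t$ has equal values at the poles.

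The function $t$ is analytic. To see this, substitute $x=t+u+f_z^\circ(u)$ to get
\[
\varepsilon H(t,z)+c=e^{-\varepsilon R(z)}\int\rho\bigl(t+u+f_z^\circ(u)\bigr)\,e^{-\varepsilon[W(u)+G_{f_z^\circ}(u)]}\bigl(1+(f_z^\circ)'(u)\bigr)\dd u .
\]
The integrand is entire in $(t,z)\in\mathbb{C}^{K+2}$. On bounded sets of $(t,z)$ it has a Gaussian majorant, since $f_z^\circ$, $(f_z^\circ)'$, and $G_{f_z^\circ}$ are bounded there. So the right-hand side is entire, and the analytic implicit function theorem applies.

\emph{Step 4: the model.}
Put $f_z\coloneqq f_z^\circ+t(z)$ and
\begin{equation}
\label{eqn:Model}
p_z(x)\coloneqq c^{-1}\rho(x)\exp\{-\varepsilon[V_{f_z}(x)+R(z)]\}.
\end{equation}
These are probability densities because $H(t(z),z)=0$. We remove the pole $z_0=1$ and identify the rest of the sphere with $\Theta=\R^K$ by $\theta=(z_1,\dots,z_K)/(1-z_0)$. Since $\F$ contains no nonzero constant, Step 2 shows that the hypotheses of Lemma \ref{lem:Regular} hold. So the model is identifiable and regular analytic.

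The likelihood is continuous in $(\bx,z)$ and $S^K$ is compact, so a maximizing $z$ exists and can be selected in a Borel way. The removed pole has the same density as the other pole. Hence an MLE with values in $\Theta$ exists on all of $\R^N$. We also have $p_z\le\rho/(1-\delta)$, so Remark \ref{rem:Fisher} completes the proof of 1).

Since $\rho\ge(1-\delta)\gamma$, the set $Q$ has probability at least $(1-\delta)^{N+1}$ under $\rho^{\otimes N}$. The bound on $p_z$ therefore gives
\begin{equation}
\label{eqn:Mass}
1\le\Comp\le(1-\delta)^{-N}\le1+\eta,\qquad
\int_{\R^N\setminus Q}\sup_\theta p_\theta(\bx)\dd\bx\le\frac{1-(1-\delta)^{N+1}}{(1-\delta)^N}\le\eta .
\end{equation}
In particular, $\mu_\theta(Q)\ge1-\eta$ for every $\theta$.

Fix a sample in $Q$. By \eqref{eqn:Sum}, $-L/\varepsilon$ differs by a constant from
\begin{equation}
\label{eqn:Gap}
\Gamma(z)\coloneqq NR(z)+\sum_{i=1}^m\omega_i\,k_{f_z}(u_i,w_i)\,(w_i-f_z(u_i))^2\ \ge0 .
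\end{equation}
If $\Gamma$ has a zero on $S^K$, the maximizers are exactly its zeros in $\Theta$. At such a zero,
\begin{equation}
\label{eqn:Hessian}
\nabla_\theta^2\Gamma=N\nabla_\theta^2R+\sum_{i=1}^m\frac{2\omega_i\,qu_i^{q-1}}{1-f_z'(u_i)^2}\,\nabla_\theta f_z(u_i)\,\nabla_\theta f_z(u_i)^\top .
\end{equation}
Zeros are supplied by the following fact.
\begin{itemize}
\item[($*$)] If $z(\cdot)\colon\mathbb{B}\to S^K$ is continuous and $(z_1(a),\dots,z_m(a))=a$, then $f_{z(a)}$ interpolates the sample for some $a$ with $|a|<1$.
\end{itemize}
This is Lemma \ref{lem:Interpolation} with $\beta_i(a)=f_{z(a)}(u_i)-\varphi_a(u_i)$, which is bounded by $\tau/2+\tau/2$.

\emph{Step 5: confining the MLE.}
Now we use $N\le2K-2$, that is, $m+1\le K$. Take $q=1$ and
\[
R(z)=z_0^2+\sum_{k=m+2}^Kz_k^2 .
\]
The zero set $M$ of $R$ is the unit sphere in the first $m+1$ coordinates of $\Theta$. Apply ($*$) to $z(a)=(0,a,\sqrt{1-|a|^2},0,\dots,0)\in M$. It shows that $\Gamma$ has a zero for every sample in $Q$. Hence all maximizers of these samples lie in $M$.

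At a maximizer, every term of \eqref{eqn:Hessian} is positive semidefinite, the kernel of $\nabla_\theta^2R$ is the tangent space of $M$, and the coefficients in the sum are positive. So \eqref{eqn:Hessian} is positive definite whenever $(w_i)_i$ is a regular value of the map $M\to\R^m$, $z\mapsto(f_z(u_i))_i$. By Sard's theorem this holds for almost every $(w_i)_i$ when $(u_i)_i$ is fixed. By Fubini's theorem it holds for almost every sample in $Q$. This proves 2).

Finally, $M$ is null, so $E_+\cap Q$ is null by \eqref{eqn:CoareaLaw}. Now \eqref{eqn:CoareaMC} and \eqref{eqn:Mass} give 3).
\end{proof}

We next show that one more observation always suffices.

\begin{theorem}[sufficient sample sizes]
\label{thm:Upper}
Every regular analytic model has the following properties.
\begin{enumerate}
\item Let $m=\min\{K,\lceil N/2\rceil\}$. If $A\subset\Theta$ and $\Haus^m(A)=0$, then almost every sample has no stationary point in $A$.
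\item If $N\ge2K-1$, then $E\setminus E_+$ is null for every MLE. Hence $g(\cdot\,;\theta)$ is a density of the measure $A\mapsto\mu_\theta(\mle^{-1}(A))$, and for every luckiness function $v$,
\begin{equation}
\Comp_v=\int_\Theta g(\theta;\theta)v(\theta)\dd\theta .
\end{equation}
\item If $N\ge2K$, then for almost every sample the observed information is nonsingular at every stationary point.
\item If $N\ge2K+1$ and the model is identifiable, then almost every sample has at most one maximizer.
\end{enumerate}
\end{theorem}

The proof uses a parametrized form of the dimension count in \cite[Lemma 2.1]{Sontag}. Appendix \ref{app:Critical} gives a direct proof.

\begin{lemma}
\label{lem:Critical}
Let $Y$ be an open subset of a Euclidean space. Let $\psi$ be analytic on $\X\times Y$, with $\psi(\cdot,y)$ nonconstant for every $y$. There are countably many analytic maps $\xi_j$, from open subsets of $Y\times\R^{D-N}$ to $\X^N$, with the following property. Whenever $\nabla_x\psi(x_n,y)=0$ for all $n$, we have $\bx=\xi_j(y,s)$ for some $j$ and $s$.
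\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:Upper}]
Let $m$ be as in 1), so that $N\ge2m-1$. We claim that there are countably many analytic maps $\xi_j\colon O_j\to\X^N$, with $O_j\subset\Theta\times\R^{D-m}$ open, such that
\begin{equation}
\label{eqn:Cover}
\nabla_\theta L(\bx,\theta)=0\quad\Longrightarrow\quad\bx=\xi_j(\theta,s)\ \text{ for some $j$ and $s$}.
\end{equation}
Let $B(\bx,\theta)$ be the $m\times D$ Jacobian matrix of $(\partial_{\theta_k}L)_{k\le m}$ with respect to $\bx$. Near a stationary pair $(\bx,\theta)$ at which $B$ has rank $m$, the implicit function theorem solves the first $m$ likelihood equations for $m$ coordinates of $\bx$. Countably many such neighborhoods cover these pairs.

If $B$ has rank less than $m$, then $e^\top B=0$ for some $e\in\R^m$ with one coordinate equal to $1$. This means that every $x_n$ is a critical point of
\[
x\mapsto\sum_{k=1}^me_k\,\partial_{\theta_k}\ell(x,\theta),
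\]
which is nonconstant by regularity. For each position of the coordinate $1$, apply Lemma \ref{lem:Critical}, with $y$ consisting of $\theta$ and the other $m-1$ coordinates of $e$. The number of variables besides $\theta$ is
\begin{equation}
\label{eqn:Count}
(m-1)+(D-N)\le D-m .
\end{equation}
Adding dummy variables if necessary proves \eqref{eqn:Cover}.

\emph{Part 1).}
For a set of diameter at most $r\le1$, its product with a unit cube in $\R^{D-m}$ is covered by $O(r^{m-D})$ sets of diameter $O(r)$. So $\Haus^m(A)=0$ implies $\Haus^D(A\times\R^{D-m})=0$. Each $\xi_j$ is locally Lipschitz and therefore maps the part of this set in $O_j$ to a null set. The claim follows from \eqref{eqn:Cover}.

\emph{Part 2).}
Here $m=K$, so each $\xi_j$ is a map between open subsets of $\R^D$. Its critical values are null by Sard's theorem. Its regular points are covered by countably many open sets on which it is a diffeomorphism. The $\theta$-components of the local inverses form a countable family of analytic submersions $T_k\colon\Omega_k\to\Theta$, with $\Omega_k\subset\X^N$ open. By \eqref{eqn:Cover}, outside a null set of samples, every stationary point for $\bx$ equals $T_k(\bx)$ for some $k$.

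Thus the sets $E_k=\{\bx\in E\cap\Omega_k:\mle(\bx)=T_k(\bx)\}$ cover almost all of $E$. Almost every point of $E_k$ is a density point of $E_k$. At such a point $\mle$ has the approximate differential $\nabla T_k$, which has rank $K$. Hence $E\setminus E_+$ is null, and Proposition \ref{prp:Coarea} gives the rest.

\emph{Part 3).}
Again $m=K$. By the count in \eqref{eqn:Count}, the samples for which $B$ has rank less than $K$ at some $\theta$ lie in countably many analytic images of open sets of dimension $K+(K-1)+(D-N)<D$. They form a null set. The stationary pairs at which $B$ has rank $K$ form a $D$-dimensional manifold, with tangent spaces
\[
\{(\dot\bx,\dot\theta):B\dot\bx+\nabla_\theta^2L\,\dot\theta=0\}.
\]
Its projection to $\X^N$ is critical exactly where $\nabla_\theta^2L$ is singular. Sard's theorem gives the claim.

\emph{Part 4).}
Put $\Lambda_k(\bx)=L(\bx,T_k(\bx))$. For each $k,l$, the set where $\Lambda_k=\Lambda_l$ and $\nabla\Lambda_k\ne\nabla\Lambda_l$ is a hypersurface, so it is null. Discard these sets and the null set of part 2). Suppose that a remaining sample has distinct maximizers $\theta=T_k(\bx)$ and $\theta'=T_l(\bx)$. Then $\nabla\Lambda_k(\bx)=\nabla\Lambda_l(\bx)$. By stationarity, this says $\nabla_{\bx}L(\bx,\theta)=\nabla_{\bx}L(\bx,\theta')$. So every $x_n$ is a critical point of $\ell(\cdot,\theta)-\ell(\cdot,\theta')$.

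This function is nonconstant, because proportional probability densities are equal and the model is identifiable. Apply Lemma \ref{lem:Critical} with $Y=\{(\theta,\theta'):\theta\ne\theta'\}$. It places $\bx$ in one of countably many analytic images of open sets of dimension $2K+D-N<D$, and these are null.
\end{proof}

\begin{example}[an MLE with no closed form]
Consider mixtures $\sum_{j=1}^J\pi_j\gamma(x-\nu_j)$ with positive weights and $\nu_1<\dots<\nu_J$, so that $K=2J-1$. If $e^\top\nabla_\theta p_\theta$ is a constant multiple of $p_\theta$, integration shows that the multiple is zero. Linear independence of distinct translates of $\gamma$ and $\gamma'$ then gives $e=0$, and it also gives identifiability. Theorem \ref{thm:Upper} thus yields absolute continuity for $N\ge4J-3$ and uniqueness for $N\ge4J-1$, in place of the quadratic conditions in \cite{PolyanskiySellke} and \cite{Cox}. We do not claim that these bounds are sharp for this particular model.
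\end{example}

Theorem \ref{thm:Lower} shows that parts 1) and 2) of Theorem \ref{thm:Upper} cannot be improved over the class of regular analytic models. The same construction settles parts 3) and 4). For $K=1$ these last failures are familiar, from one observation of a density proportional to $e^{-(x-\theta)^4}$ and from two observations of the Cauchy location family.

\begin{theorem}[sharpness of $2K$ and $2K+1$]
\label{thm:Others}
Let $d\ge1$, $1\le N\le2K$, and $0<\eta<1$. There is an identifiable regular analytic model with $\X=\R^d$ and $\Theta=\R^K$ such that the following holds with probability at least $1-\eta$ under every $\mu_\theta$. The sample has at least two maximizers, and the observed information has rank at most $\lfloor N/2\rfloor$ at each maximizer. In particular, the observed information is singular there if $N\le2K-1$.
\end{theorem}
\begin{proof}
We may again take $d=1$. Since $m=\lceil N/2\rceil\le K$, we can use Steps 1--4 of the proof of Theorem \ref{thm:Lower} with $q=3$ and $R=0$. For a sample in $Q$, apply ($*$) to the two maps $z^\pm(a)=(\pm\sqrt{1-|a|^2},a,0,\dots,0)$. This gives a zero of $\Gamma$ with $z_0>0$ and another with $z_0<0$. They are distinct points of $\Theta$ unless the first is the removed pole. That can happen only if one fixed profile interpolates the sample, which is a null event.

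At each maximizer, \eqref{eqn:Hessian} is a sum of matrices of rank at most one. Because $q=3$, a term with $u_i=0$ vanishes. Only $\lfloor N/2\rfloor$ terms remain.
\end{proof}

\begin{remark}[limitations and future work]
The three thresholds are worst-case values, and a particular model may need fewer observations. As in \cite{SFY}, the positive result concerns the version \eqref{eqn:G} of the estimator's density. It does not cover maximizers on the boundary of a constrained parameter set. The model in Theorem \ref{thm:Lower} depends on $\eta$. Example \ref{exm:Two} confines the MLE to a null set for all samples when $K=N=2$, and we do not know whether this is possible with $N=2K-2$ for $K\ge3$.
\end{remark}

\section{Conclusion}
For regular analytic models with $K$ parameters, the coarea calculation of the MC needs no assumption on a measurable MLE once there are $2K-1$ observations. With fewer observations it can be wrong by an arbitrarily large factor, even for an identifiable model with positive definite Fisher information and finite MC. The cause is that the MLE can be confined to $\lceil N/2\rceil$ dimensions. The next two sample sizes, $2K$ and $2K+1$, are exactly those that guarantee almost surely a nonsingular observed information and, in identifiable models, at most one maximizer.

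\appendices
\section{Proof of Lemma \ref{lem:Interpolation}}
\label{app:Interpolation}
The sequence $w_i+u_i$ is strictly increasing and $w_i-u_i$ is strictly decreasing. So the vectors $\bu=(u_i)_i$ and $\bw=(w_i)_i$ of a sample lie in
\[
\mathcal{P}=\{(\bu,\bw):0\le u_1<\dots<u_m,\ \ |w_{i+1}-w_i|<u_{i+1}-u_i\text{ for }i<m\}.
\]
Let $Q^*$ be the set of all $(\bu,s\bw)$ with $0\le s\le1$ and $(\bu,\bw)$ coming from $Q$. It is a compact subset of $\mathcal{P}$. For $a\in\R^m$, define
\[
F_a(u)\coloneqq a_1+\int_0^u\tanh\Bigl(\sum_{j=2}^ma_js^{2j-3}\Bigr)\dd s,
\qquad
\Phi_{\bu}(a)\coloneqq(F_a(u_i))_{i=1}^m .
\]
The function $F_a(u)$ is even in $u$ and odd in $a$, and $|F_a'|<1$.

\emph{An a priori bound.}
We claim that the set of $a$ with $(\bu,\Phi_{\bu}(a))\in Q^*$ for some $\bu$ is bounded. Otherwise there is a sequence with $|a|\to\infty$ along which these points converge to some $(\bu,\bw)\in\mathcal{P}$. If $(a_2,\dots,a_m)$ stayed bounded, then $|a_1|\to\infty$ and the values of $\Phi$ would diverge. So, along a subsequence, $(a_2,\dots,a_m)$ tends to infinity and its direction converges.

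The limit direction defines a nonzero odd polynomial of degree at most $2m-3$, which has at most $m-2$ positive zeros. Hence it has no zero in one of the $m-1$ intervals $(u_i,u_{i+1})$. On that interval $F_a'$ converges pointwise to the constant $1$ or to the constant $-1$. Dominated convergence gives $|w_{i+1}-w_i|=u_{i+1}-u_i$, contradicting $(\bu,\bw)\in\mathcal{P}$.

\emph{The degree.}
Fix $\alpha$ larger than this bound, and fix a sample in $Q$. The map $a\mapsto\Phi_{\bu}(\alpha a)$ is odd and continuous on $\mathbb{B}$, and on $\partial\mathbb{B}$ it avoids the segment from $0$ to $\bw$. Its Brouwer degree over $\bw$ therefore equals its degree over $0$. The latter is odd by Borsuk's theorem, which states that an odd continuous map $\mathbb{B}\to\R^m$ with no zero on $\partial\mathbb{B}$ has odd degree \cite[Theorem 4.1]{Deimling}.

By compactness, there is $\tau\in(0,1)$ with $\|\Phi_{\bu}(\alpha a)-\bw\|_\infty\ge3\tau$ for all $a\in\partial\mathbb{B}$ and all samples in $Q$. Every continuous map within $2\tau$ of $a\mapsto\Phi_{\bu}(\alpha a)$ has the same degree over $\bw$, so it takes the value $\bw$ in the open ball. Let $\bar u$ bound $u_m$ on $Q$. It remains to find a polynomial family $\varphi_a$ that satisfies 1) and is within $\tau$ of $F_{\alpha a}$ on $[-\bar u,\bar u]$ for all $a\in\mathbb{B}$.

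\emph{Approximation.}
Let $\chi\colon\R\to[0,1]$ be smooth, even, compactly supported, and equal to $1$ on $[-\bar u,\bar u]$. For $n\ge1$, put
\[
\tilde F_a(u)\coloneqq\chi(u/n)\Bigl(\alpha a_1+\int_0^u\chi(s)F_{\alpha a}'(s)\dd s\Bigr).
\]
This equals $F_{\alpha a}$ on $[-\bar u,\bar u]$. The expression in parentheses is bounded uniformly over $a\in\mathbb{B}$ and $u\in\R$, and $\sup_{a,s}|\chi(s)F_{\alpha a}'(s)|<1$ by compactness. Hence $\sup_{a,u}|\tilde F_a'(u)|<1$ for large $n$.

For such $n$, the map $a\mapsto\tilde F_a$ is continuous from $\mathbb{B}$ into the space of even Schwartz functions with the norm $\sup|f|+\sup|f'|$. The space $\F$ is dense in it, since the Hermite expansion of a Schwartz function converges in the Schwartz topology \cite[Appendix to V.3]{ReedSimon}. By a partition of unity on $\mathbb{B}$, the map is uniformly approximated by finite sums $\sum_jc_j(a)h_j$ with $c_j$ continuous and $h_j\in\F$. By the Weierstrass theorem, the $c_j$ may be taken to be polynomials. A close enough approximation is the required family $\varphi_a$. \qed

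\section{Proof of Lemma \ref{lem:Critical}}
\label{app:Critical}
Suppose that $\nabla_x\psi(x,y)=0$. Since $\psi(\cdot,y)$ is analytic and nonconstant on the connected set $\X$, it has a nonzero partial derivative of positive order at $x$. The least such order is at least two. Hence there are a multi-index $\sigma$ with $|\sigma|\ge1$ and an index $i\le d$ such that
\[
\partial_x^\sigma\psi(x,y)=0,\qquad\partial_i\partial_x^\sigma\psi(x,y)\ne0 .
\]
For fixed $(\sigma,i)$, the implicit function theorem covers the solution set of these conditions by countably many graphs. On each graph, the $i$-th coordinate of $x$ is an analytic function of $y$ and the other $d-1$ coordinates. Choosing one graph for each of the $N$ observations expresses $\bx$ as an analytic function of $y$ and $N(d-1)=D-N$ further variables. There are countably many such choices. \qed

\end{document}
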